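# A short convergence proof for penalty and smoothing methods in convex semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auslender, Goberna and López proved that their Remez penalty smoothing algorithm, with suitable starting index sets and parameters, generates a bounded sequence whose limit points are optimal, provided that the convex problem is feasible and its objective is level bounded on the feasible set. We give a short, self-contained proof of this theorem at full strength. The iterates are pulled back to a fixed ball, and a single inequality then yields boundedness and optimality together, without asymptotic cones or recession functions. We also give short proofs for the dual sequence (for smooth problems on the whole space, under Slater's condition and a gradient stopping test) and for the integral algorithm (when Lebesgue measure has full support on the index sets).

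*Key words:* convex semi-infinite programming; Remez-type algorithms; penalty methods; smoothing methods; duality

*MSC:* Primary 90C34, 90C25

## 1. Introduction

Let $Q\subset\mathbb R^n$ be closed and convex, and let $T_1,T_2$ be nonempty compact metric spaces. Let $f:T_1\times Q\to\mathbb R$ and $g:T_2\times Q\to\mathbb R$ be continuous, with every $f_t:=f(t,\cdot)$ and $g_t:=g(t,\cdot)$ convex. The problem under study is

$$(P)\qquad v(P)=\inf\{F(x)\mid x\in C\},$$

where $F:=\max_{t\in T_1}f_t$, $G:=\max_{t\in T_2}g_t$, and $C:=\{x\in Q: G(x)\le0\}$ is nonempty. Problems without inequality constraints are covered by taking $g\equiv-1$. Two assumptions will appear:

$(A_1)$ $F$ is level bounded on $C$, that is, $\{x\in C:F(x)\le\lambda\}$ is bounded for every $\lambda\in\mathbb R$.

$(A_2)$ Some point of $Q$ satisfies $G<0$ (Slater's condition).

A Remez-type method replaces $T_1$ and $T_2$ by finite subsets, solves the resulting problem, and adds the indices that are worst at the computed point. In the algorithm RPSALG of Auslender, Goberna and López [2], the finite maximum is smoothed and the finitely many constraints are penalized. Their main result [2, Theorem 3.1] states that, under $(A_1)$ and with the initialization and parameter rules recalled below, the iterates are bounded and all their limit points solve $(P)$.

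As explained in [2], earlier results for such methods required $Q$ to be compact (Sheu and Lin [11]) or $F$ to be level bounded on all of $Q$ (Martinet [6]). Later work includes a computational study of RPSALG [1], inexact discretization methods on compact domains (Schmid and Poursanidis [10]), and exact penalty methods aimed at stationary points of nonconvex problems (Bigi and Tomassini [3]). The proof in [2] is the only one we know for the theorem in its full generality.

The difficulty is that the iterates need not be feasible, whereas $(A_1)$ concerns feasible points. In [2] this is overcome by analysing the penalty twice, first at infinity by means of recession functions, and then at a finite limit point. We analyse it once, along a sequence that is bounded by construction, and find that this sequence eventually coincides with the iterates.

Section 2 collects the elementary facts needed. Section 3 proves the main theorem and ends, in Comment 1, with a comparison and the origin of the ideas. Sections 4 and 5 treat the companion results of [2] on duality and integral methods. They are not used in the main proof.

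## 2. Preliminaries

For every nonempty $S\subset T_1$, the function $\sup_{t\in S}f_t$ is continuous on $Q$. Indeed, its values at $x$ and $y$ differ by at most $\max_{t\in T_1}|f_t(x)-f_t(y)|$, which tends to $0$ as $x\to y$ because $f$ is uniformly continuous on compact sets. The same holds for $g$.

Throughout, $\theta:\mathbb R\to\mathbb R_+$ is convex, nondecreasing, nonconstant and $\mathcal C^1$, with $\theta(r)\to0$ as $r\to-\infty$. Since the slopes of a convex function are nondecreasing,

$$\theta_\infty(1):=\lim_{r\to+\infty}\theta(r)/r$$

exists in $(0,+\infty]$. Given $\gamma_k>0$, $\delta_k>0$ and $m_k\ge1$, the parameter rules of [2] are:

**(a)** $\theta_\infty(1)<+\infty$, $\ \gamma_k/\delta_k\to0$, and $\gamma_k/m_k\to+\infty$.

**(b)** $\theta_\infty(1)=+\infty$, $\ \gamma_k/\delta_k\to0$, and $\inf_k\gamma_k/m_k>0$.

**(c)** $\theta_\infty(1)=+\infty$, $\ \delta_k\to+\infty$, $\ \inf_k\gamma_k/m_k>0$, $\ \{\gamma_k/\delta_k\}$ is bounded, and either $\theta(0)=0$ or $(A_2)$ holds.

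They enter our proofs only through the next lemma. It concerns the convex, nondecreasing, nonnegative functions

$$\pi_k(r):=\frac{\gamma_k}{\delta_k}\,\theta(\delta_kr).$$

**Lemma 2.1.** *Suppose that (a), (b) or (c) holds. Then:*

*(i) $\pi_k(r)\to0$ for $r<0$, and $\pi_k(r)/m_k\to+\infty$ for $r>0$.*

*(ii) For each $\lambda>v(P)$ there is $u\in C$ with $F(u)<\lambda$ and $\pi_k(G(u))\to0$.*

**Proof.** (i) In all cases $\{\gamma_k/\delta_k\}$ is bounded and $\delta_k\to+\infty$. Under (a) and (b), the latter follows from $\inf_k\gamma_k>0$ and $\gamma_k/\delta_k\to0$. This gives the first limit. For $r>0$,

$$\frac{\pi_k(r)}{m_k}=r\cdot\frac{\gamma_k}{m_k}\cdot\frac{\theta(\delta_kr)}{\delta_kr}.$$

The last two factors have positive lower limits, and one of them tends to $+\infty$.

(ii) Take $u\in C$ with $F(u)<\lambda$. If $(A_2)$ holds, moving $u$ slightly towards a Slater point preserves this and makes $G(u)<0$, so (i) applies. Otherwise $\gamma_k/\delta_k\to0$ or $\theta(0)=0$, and then $0\le\pi_k(G(u))\le\pi_k(0)\to0$. $\square$

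## 3. The Remez-type algorithm with penalty and smoothing

For nonempty finite sets $T_i^k\subset T_i$, write

$$F^k:=\max_{t\in T_1^k}f_t,\qquad G^k:=\max_{t\in T_2^k}g_t,\qquad C^k:=\{x\in Q:G^k(x)\le0\}.$$

The following statement is [2, Lemma 3.1], which extends [8, Lemma 2.4]. Its only role is to show that the algorithm can be started. We prove it by a finite covering.

**Lemma 3.1.** *Under $(A_1)$, the nonempty finite sets $T_1^0,T_2^0$ can be chosen so that $F^0$ is level bounded on $C^0$.*

**Proof.** Fix $u\in C$ and an open ball, with centre $u$ and radius $R$, containing $\{x\in C:F(x)\le F(u)\}$. The compact set $\Sigma:=\{x\in Q:\|x-u\|=R\}$ is covered by the relatively open sets $\{f_t>F(u)\}$, $t\in T_1$, and $\{g_t>0\}$, $t\in T_2$. Choose nonempty finite sets $T_1^0,T_2^0$ containing the indices of a finite subcover.

The continuous convex function $\Phi:=\max\{F^0-F(u),G^0\}$ satisfies $\Phi(u)\le0$, and $\Phi\ge\eta$ on $\Sigma$ for some $\eta>0$. If $x\in C^0$ and $\|x-u\|\ge R$, the segment $[u,x]$ meets $\Sigma$, so convexity gives $\Phi(x)\ge\eta\|x-u\|/R$. As $G^0(x)\le0$, this means that $F^0(x)\ge F(u)+\eta\|x-u\|/R$. $\square$

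Let $\epsilon_k>0$, $\mu_k\ge0$, $p_k>0$ and $m_k$ satisfy

$$\epsilon_k\to0,\qquad\mu_k\to0,\qquad\frac{\log|T_1^k|}{p_k}\to0,\qquad m_k\ge|T_2^k|.\tag{1}$$

In the algorithm $|T_i^k|\le|T_i^0|+k$, so the choices $p_k=[\log(|T_1^0|+k)]^2$ and $m_k=|T_2^0|+k$, $k\ge1$, are admissible (see also Remark 3.1). The objective of the $k$th subproblem is

$$H_k(x):=\frac1{p_k}\log\sum_{t\in T_1^k}e^{p_kf_t(x)}+\frac1{|T_2^k|}\sum_{t\in T_2^k}\pi_k(g_t(x))+\epsilon_k\|x\|^2 .$$

Its first term lies between $F^k(x)$ and $F^k(x)+(\log|T_1^k|)/p_k$, as one sees by comparing the sum with its largest term. Since log-sum-exp and $\pi_k$ are convex and nondecreasing, $H_k$ is strongly convex. It is also continuous on $Q$, so Step 1 below can be carried out.

**Algorithm RPSALG** [2]. Start from any nonempty finite sets $T_1^0,T_2^0$ such that $F^0$ is level bounded on $C^0$. For $k=0,1,\dots$:

*Step 1.* Find $x^k\in Q$ with

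$$H_k(x^k)\le\inf_QH_k+\epsilon_k.\tag{2}$$

*Step 2.* Find $t_i^{k+1}\in T_i$, $i=1,2$, with

$$f(t_1^{k+1},x^k)\ge F(x^k)-\mu_k,\qquad g(t_2^{k+1},x^k)\ge G(x^k)-\mu_k.$$

*Step 3.* Put $T_i^{k+1}:=T_i^k\cup\{t_i^{k+1}\}$, $i=1,2$.

**Theorem 3.1** ([2, Theorem 3.1]). *Suppose that $(A_1)$, (1), and one of (a), (b), (c) hold. Then every sequence $\{x^k\}$ generated by RPSALG is bounded, and all its limit points solve $(P)$.*

**Proof.** Put $T_i^*:=\bigcup_kT_i^k$, $F^*:=\sup_{t\in T_1^*}f_t$ and $G^*:=\sup_{t\in T_2^*}g_t$. These two functions are continuous on $Q$, and Step 2 gives

$$F(x^k)\le F^*(x^k)+\mu_k,\qquad G(x^k)\le G^*(x^k)+\mu_k.\tag{3}$$

1) Fix $\lambda>v(P)$ and take $u$ from Lemma 2.1(ii). Choose $R>0$ such that

$$x\in C^0,\ \ F^0(x)\le\lambda\quad\Longrightarrow\quad\|x-u\|<R.\tag{4}$$

Let $y^k$ be the point of the segment $[u,x^k]$ at distance $\min\{R,\|x^k-u\|\}$ from $u$. We have

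$$H_k(u)+\epsilon_k\le F(u)+\frac{\log|T_1^k|}{p_k}+\pi_k(G(u))+\epsilon_k(\|u\|^2+1)\longrightarrow F(u)<\lambda .$$

So for large $k$ the convex function $H_k$ is at most $\lambda$ at $u$, at $x^k$ by (2), and hence at $y^k$. Keeping one term of each sum in $H_k(y^k)$, we obtain

$$f_s(y^k)+\frac{\pi_k(g_t(y^k))}{m_k}\le\lambda\qquad\forall s\in T_1^k,\ \forall t\in T_2^k.\tag{5}$$

2) Let $y\in Q$ be the limit of a subsequence of $\{y^k\}$. Fix $s\in T_1^*$ and $t\in T_2^*$, so that (5) holds for this pair for all large $k$. Since $\pi_k\ge0$, we get $f_s(y)\le\lambda$. If $g_t(y)>r>0$ for some $r$, then along the subsequence the left side of (5) would eventually be at least $f_s(y^k)+\pi_k(r)/m_k$, which tends to $+\infty$ by Lemma 2.1(i). Hence $g_t(y)\le0$, and so

$$F^*(y)\le\lambda,\qquad G^*(y)\le0.\tag{6}$$

3) Since $T_i^0\subset T_i^*$, (4) and (6) show that every limit point $y$ of the bounded sequence $\{y^k\}$ satisfies $\|y-u\|<R$. Therefore $\|y^k-u\|<R$ for large $k$, which forces $y^k=x^k$. Thus $\{x^k\}$ is bounded, and each of its limit points $y$ satisfies (6). Passing to the limit in (3) gives $F(y)\le\lambda$ and $G(y)\le0$. As $\lambda>v(P)$ was arbitrary, $y$ solves $(P)$. $\square$

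**Remark 3.1.** The condition on $p_k$ in (1) is not a new hypothesis. It is the vanishing of the smoothing error bound, expressed in [2] by estimate (26). That estimate requires the squared logarithm, as in formula (2) of [2], although our copy reads $p_k=\lceil\log(|T_1^0|+k)\rceil$ just before (25).

The square cannot simply be omitted. Take $Q=C=\mathbb R$, $g\equiv-1$, $T_1=[0,1]\cup\{2\}$, $T_1^0=\{0,2\}$, $f_2(x)=x^2$, and $f_t=0$ for $t\le1$. Let $x^k$ alternate between $0$ and $1/2$, and add a new index from $[0,1]$ whenever $x^k=0$. The first term of $H_k$ is $p_k^{-1}\log(N_k+e^{p_kx^2})$ with $N_k\ge k/2$. For $p_k=\lceil\log(2+k)\rceil$, its increment $d_k>0$ from $0$ to $1/2$ tends to zero. So (2) holds with $\epsilon_k=2d_k$, although the limit point $1/2$ is not optimal.

**Comment 1.** Three parts of the argument in [2] have been removed.

- *Recession analysis.* The original uses the calculus of asymptotic functions and the recession criterion for level boundedness. Its initialization lemma also uses linear minorants and a finite positive spanning set. Here convexity along a segment and compactness suffice.
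- *The second analysis of the penalty.* The original studies the penalty along $x^k/\|x^k\|$ and again at a limit point. Here the one conclusion (6) gives both boundedness and optimality.
- *Subsequences of indices.* The original extracts convergent subsequences of $\{t_i^{k+1}\}$, then treats the constraints by an iterated limit and the objective by a reindexing. Here both follow from (3).

The ingredients have classical antecedents. Cutting a segment with a sphere is the usual way to obtain uniform bounds on convex or connected level sets; see Rockafellar and Wets [9, Chapters 4 and 7]. We neither invoke a convergence theorem from that theory nor identify an epigraphical limit of $H_k$. Inequality (3) is a form of the cutting-plane argument of Kelley [5] and of Blankenship and Falk [4]. Its consequence, that the supremum over the limiting index set equals the full supremum at a limit point, also appears in the proof of [3, Theorem 9]. The comparison with a feasible point $u$ and the scalar limits in Lemma 2.1 are already present in [2]. Our contribution is the arrangement that reduces the theorem to (3) and (5).

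## 4. Convergence of the dual sequence

In this section $Q=\mathbb R^n$, $T_1$ is a singleton, and $F$ and all $g_t$ are differentiable. For a finite nonnegative Borel measure $\sigma$ on $T_2$, put $\|\sigma\|:=\sigma(T_2)$ and

$$L(x,\sigma):=F(x)+\int_{T_2}g(t,x)\,\sigma(dt),\qquad\psi(\sigma):=\inf_xL(x,\sigma).$$

The dual problem $(D)$ is to maximize $\psi$ over these measures. Since $L(\cdot,\sigma)\le F$ on $C$, we always have $\psi(\sigma)\le v(P)$.

Suppose that Step 1 is stopped by the test

$$\|\nabla H_k(x^k)\|\le\sqrt2\,\epsilon_k.\tag{7}$$

This implies (2), since strong convexity gives $\inf H_k\ge H_k(x^k)-\|\nabla H_k(x^k)\|^2/(4\epsilon_k)$. With $\alpha_t$ the unit mass at $t$, the dual iterates of [2] are

$$\sigma^k:=\frac1{|T_2^k|}\sum_{t\in T_2^k}\pi_k'(g_t(x^k))\,\alpha_t.$$

**Theorem 4.1.** *In this setting, assume the hypotheses of Theorem 3.1, $(A_2)$ and (7). Then $\{\|\sigma^k\|\}$ is bounded, $\{\sigma^k\}$ has weak-star limit points, and each of them solves $(D)$.*

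**Proof.** By Theorem 3.1, $\{x^k\}$ is bounded and $F(x^k)\to v(P)$. By (7),

$$e_k:=\nabla_xL(x^k,\sigma^k)=\nabla H_k(x^k)-2\epsilon_kx^k\to0.$$

For $\eta>0$ and $r\in\mathbb R$, convexity gives $(r+\eta)\pi_k'(r)\ge\pi_k(r)-\pi_k(-\eta)\ge-\pi_k(-\eta)$. Average this over $r=g_t(x^k)$, $t\in T_2^k$, and apply the gradient inequality to $L(\cdot,\sigma^k)$. For every $x$ and every $\eta>0$ we obtain

$$L(x,\sigma^k)+\eta\|\sigma^k\|\ \ge\ F(x^k)-\pi_k(-\eta)+\langle e_k,x-x^k\rangle\longrightarrow v(P).\tag{8}$$

If $x$ is a Slater point and $\eta=-G(x)/2$, the left side is at most $F(x)-\eta\|\sigma^k\|$. Hence $\{\|\sigma^k\|\}$ is bounded. Closed balls of measures on a compact metric space are weak-star compact and metrizable, so limit points exist and are limits of subsequences. For any such limit $\sigma\ge0$, (8) gives $L(x,\sigma)+\eta\|\sigma\|\ge v(P)$ for all $x$ and all $\eta>0$. Thus $\psi(\sigma)\ge v(P)$, and $\sigma$ solves $(D)$. $\square$

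**Remark 4.1.** This contains [2, Theorem 4.2], which additionally requires $\theta(0)=0$ in case (c) and whose proof quotes a strong duality theorem. The bound on $(r+\eta)\pi_k'(r)$ is a shifted version of inequality (51) in [2]. Bounding multipliers by evaluation at a Slater point is classical; see, for example, [7].

## 5. The integral-type algorithm

We return to general $Q$, $f$ and $g$. Let $T_1,T_2$ be compact subsets of Euclidean spaces, with Lebesgue measure $\nu$, and assume:

$(A_3)$ Every nonempty relatively open subset of $T_i$ has positive measure, $i=1,2$.

This holds when each $T_i$ is the closure of its interior. Given positive numbers $p_k\to+\infty$ and $\epsilon_k\to0$, the algorithm IPSALG of [2] chooses $x^k\in Q$ satisfying (2) for the convex function

$$H_k(x):=\frac1{p_k}\log\int_{T_1}e^{p_kf(t,x)}dt+\int_{T_2}\pi_k(g(t,x))\,dt+\epsilon_k\|x\|^2 .$$

A single objective $F$ is represented by $T_1=[0,1]$ and $f_t\equiv F$.

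**Theorem 5.1.** *Suppose that $(A_1)$, $(A_3)$, and one of (a), (b), (c) with $m_k\equiv1$ hold. Then every sequence generated by IPSALG is bounded, and all its limit points solve $(P)$.*

**Proof.** Choose $\lambda$, $u$, $R$ and $y^k$ as in part 1) of the proof of Theorem 3.1, with $C,F$ in place of $C^0,F^0$ in (4). Since

$$H_k(u)\le F(u)+\frac{\log\nu(T_1)}{p_k}+\nu(T_2)\,\pi_k(G(u))+\epsilon_k\|u\|^2\longrightarrow F(u)<\lambda,$$

we again have $H_k(y^k)\le\lambda$ for large $k$.

Let $y^k\to y$ along a subsequence, and take $a<F(y)$ and $b<G(y)$. By continuity, there are nonempty relatively open sets $V_i\subset T_i$ such that $f(\cdot,y^k)>a$ on $V_1$ and $g(\cdot,y^k)>b$ on $V_2$ for all large $k$ in the subsequence. For these $k$,

$$a+\frac{\log\nu(V_1)}{p_k}+\nu(V_2)\,\pi_k(b)\le\lambda .$$

By $(A_3)$ and Lemma 2.1(i), $a\le\lambda$ and $b\le0$. Hence $F(y)\le\lambda$ and $G(y)\le0$, so $\|y-u\|<R$. As before, $y^k=x^k$ for large $k$. Thus $\{x^k\}$ is bounded, and its limit points are feasible and satisfy $F\le\lambda$ for every $\lambda>v(P)$. $\square$

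**Theorem 5.2.** *Assume in addition that $Q=\mathbb R^n$, that $f_t\equiv F$ is differentiable, that $\nabla_xg$ exists and is continuous, and that $(A_2)$ and (7) hold. Then the conclusions of Theorem 4.1 hold for $\sigma^k(dt):=\pi_k'(g(t,x^k))\,dt$.*

**Proof.** Differentiation under the integral gives $\nabla H_k(x^k)=\nabla_xL(x^k,\sigma^k)+2\epsilon_kx^k$. Repeat the proof of Theorem 4.1, using Theorem 5.1 and integrating over $T_2$ instead of averaging over $T_2^k$. The only change in (8) is that $\pi_k(-\eta)$ is multiplied by $\nu(T_2)$. $\square$

**Comment 2.** For unbounded $Q$, Theorems 5.1 and 5.2 of [2] require the $g_t$ to be affine, and the $f_t$ to be affine up to a common convex term. These restrictions are not needed here.

On the other hand, $(A_3)$ is stronger than the hypothesis stated in [2], namely that $T_i$ has nonempty interior. The proof there uses $(A_3)$ implicitly, and nonempty interior alone does not suffice. For example, take $Q=\mathbb R$, $F(x)=x^2$, $T_2=[0,1]\cup\{2\}$, $g_t\equiv-1$ for $t\le1$, and $g_2(x)=1-x$. Then the infeasible point $0$ minimizes every $H_k$. This issue does not affect Theorem 3.1.
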